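# Choosing the Poison: Sharp Limits for Backdoors in Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional theories of backdoor attacks draw the poisoned examples at random, although an attacker can choose them. We determine how far this choice can raise attack efficacy in the ridge model of Flynn and Granziol, with sharp constants as the poisoning rate $\theta$ tends to zero. At any fixed aspect ratio and positive penalty, the optimum over all poisoned sets has a closed form and is attained by sorting. It grows like $\theta\sqrt{\log(1/\theta)}$ and reverses the effect of regularisation. At the interpolation threshold, where a random attack has no effect, the best set attains twice the standardised score that the closed form suggests. A second sorting rule attains this value when a tiny penalty is present. With no penalty the optimum is unchanged, but every stable selection rule, including thresholded polynomials of degree $o(n)$, performs at chance.

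## 1 Introduction

A backdoor attacker adds a trigger to a few training examples and changes their labels. Flynn and Granziol (2025) solved this attack for ridge regression on Gaussian data. They found an efficacy that grows linearly in the poisoning rate, gains slightly from regularisation, and is drowned by variance at the interpolation threshold. Their poisoned set is independent of the features. We keep their data, trigger, learner and budget, and maximise over the poisoned set.

**AI security motivation.** An evaluation on random poisoned sets can miss the worst case by a wide margin. Xia et al. (2022) showed that selecting examples saves poison, and Jha et al. (2023) planted backdoors with selected label flips alone. Muhamed et al. (2026) report success rates between 3% and 80% on a language model when only the poisoned set changes. An auditor therefore needs a bound that covers every set.

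**AI theory motivation.** The ridge analysis has been extended to convex losses and general covariance (Flynn et al., 2026), and there is a related theory for neural networks (Seddik and Seddik, 2026). Both model the poison as independent draws from a shifted cluster. Selection is usually approached by ranking influence scores (Koh and Liang, 2017; Broderick et al., 2020), which can miss interactions between examples (Hu et al., 2024). Muhamed et al. bound the regret of a selection method in terms of its scoring errors. To our knowledge, the optimal efficacy has not been computed in a high-dimensional backdoor model.

**RMT theory motivation.** Deterministic equivalents do not apply to a perturbation chosen after seeing the matrix. At the threshold, the attacker must also align a sparse binary vector with the smallest singular directions at all scales simultaneously. The closest problem we know is vector precoding, where a discrete perturbation tames the inverse of a square channel matrix (Hochwald et al., 2005). Zaidel et al. (2012) analyse it by the replica method.

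## 2 Contributions and Results in brief

> **Takeaway I: Regularisation helps against a chosen set.** At small poisoning rates, raising a fixed ridge penalty strengthens the random attack and weakens the optimal one.

> **Takeaway II: The interpolation peak hides a stronger attack.** At the threshold the optimal standardised score doubles. Without a penalty, no stable rule obtains any of it.

**Framework and scope.** Let $\Phi$ be the standard normal distribution function and $\rho$ the norm of the trigger. The strength of a chosen attack is measured by
$$\chi=\tfrac12\rho^2J,\qquad J=\Phi'(\Phi^{-1}(\theta))\sim\theta\sqrt{2\log(1/\theta)}.$$

**Limit laws.** The table gives the efficacy as $n\to\infty$ and then $\theta\to0$, with $\chi$ fixed. Here $c$ is the aspect ratio, $\lambda$ is the penalty, and $\kappa(c,\lambda)\in(0,1)$ is defined in Section 4.

| Learner | Random set | Best stable rule | Best set |
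|---|---|---|---|
| fixed $c$ and $\lambda>0$ | $1/2$ | $\Phi(\kappa\chi)$ | $\Phi(\kappa\chi)$ |
| $c=1,\ \lambda=\theta J$ | $1/2$ | $\Phi(2\chi)$ | $\Phi(2\chi)$ |
| $c=1,\ \lambda=0$ | $1/2$ | $1/2$ | $\Phi(2\chi)$ |

Each entry in the last column comes from a construction and a matching bound over all sets.

## 3 Model and assumptions

**Assumption 3.1 (Clean data).** The matrix $X\in\mathbb R^{p\times n}$ has independent $\mathcal N(0,1)$ entries. The label vector $y$ is uniform on $\{\pm1\}^n$ and independent of $X$.

**Assumption 3.2 (Poisoning mechanism).** Fix $\theta\in(0,1)$ and a trigger $v$ of norm $\rho>0$, and put $k=\lfloor\theta n/2\rfloor$. After seeing $(X,y)$, the attacker picks $k$ indices from $N=\{i:y_i=-1\}$. These examples are shifted by $v$ and relabelled $+1$. We write $u\in\{0,1\}^n$ for their indicator and $r=u-\frac kn\mathbf 1$.

**Assumption 3.3 (High-dimensional regime).** As $n\to\infty$ we have $p/n\to c\in(0,\infty)$, while $\theta,\rho,\lambda$ stay fixed. *At the threshold* means $n\le p=n+o(n)$. We write *whp* for "with probability tending to one".

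**Model.** We use the centred estimator in equation (3) of Flynn and Granziol:
$$\hat\beta=(\tilde X\tilde X^\top+n\lambda \mathbf I)^{-1}\tilde X\tilde w,\qquad \tilde X=X+vr^\top,\qquad \tilde w=y+2r.$$
For $\lambda=0$ and $p\ge n$, it is the minimum-norm solution of $\tilde X^\top\beta=\tilde w$. Put
$$\mu=\hat\beta^\top v,\qquad z(u)=\mu/\|\hat\beta\|,\qquad z^*=\max_u z(u).$$
The efficacy $\eta(u)=\Phi(z(u))$ is the probability that $\hat\beta^\top(x_0+v)>0$ for a fresh $x_0\sim\mathcal N(0,\mathbf I)$.

Rotate the features so that $v$ lies on the first axis. Let $g\in\mathbb R^n$ be the first row of $X$, let $W$ hold the other rows, and set
$$K=W^\top W,\qquad Q_\lambda=(K/n+\lambda\mathbf I)^{-1}.$$
*Sorting by* a vector means poisoning the $k$ indices of $N$ on which it is largest.

## 4 Main results

Let $m$ be the Stieltjes transform of the Marčenko–Pastur law with ratio $c$. Put $\kappa=1-\lambda m(-\lambda)$ and $\tau^2=\theta\rho^2/2$.

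**Theorem 4.1 (Optimal selection for ridge).** Fix $c,\lambda>0$ and define
$$Z=\frac{\tau^2\sqrt{1/c-\kappa^2}\;+\;\chi\sqrt{\kappa^2+4/(c\rho^2)}}{1+\kappa\tau^2}.\tag{1}$$
There are $C,\theta_0>0$, depending only on $(c,\lambda)$, such that for all $\theta<\theta_0$ and all $\rho>0$, whp
$$|z^*/Z-1|\le C\sqrt{\theta\log(1/\theta)}.$$
The same estimate holds for the set obtained by sorting by $Q_\lambda(2g+\rho y)$.

**Remark 4.2 (The gain from selection).** The first term of (1) is the Flynn–Granziol value of a random set, to leading order in $\theta$. The second is the gain, which is larger by a factor of order at least $\sqrt{\log(1/\theta)}$. Since $\kappa$ decreases in $\lambda$, regularisation raises the first term and, for fixed $\rho$ and small $\theta$, lowers the second. At fixed $\chi$ we have $Z\to\kappa\chi$ as $\theta\to0$.

As $\lambda\to0$ we have $\kappa\to\min(1,1/c)$, which suggests the value $\chi$ at the threshold. The true value is twice that.

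**Theorem 4.3 (Doubling at the threshold).** Fix $\chi,\varepsilon>0$ and put $\rho^2=2\chi/J$. At the threshold, for all sufficiently small $\theta$:

1. For every $\lambda\in[0,\theta J]$, whp $|z^*-2\chi|\le\varepsilon$.
2. For $\lambda=\theta J$, there are deterministic $A,\nu>0$ such that sorting by $Q_\nu(y-Ag)$ gives $z(u)\ge2\chi-\varepsilon$ whp.

A *selection rule* is a measurable map $u(g,W,y,\omega)$, where $\omega$ is independent randomness. Let $g'$ be standard Gaussian with coordinatewise correlation $1-s_n$ to $g$. The rule is *stable* if, for some $s_n\in(0,1]$ with $ns_n\to\infty$,
$$\tfrac1n\|u(g,W,y,\omega)-u(g',W,y,\omega)\|_1\to0\quad\text{in probability}.$$
Only one feature is perturbed, and the Euclidean size of the perturbation may grow arbitrarily slowly.

**Theorem 4.4 (Stable rules fail at interpolation).** Fix any $\theta\in(0,1)$ and $\rho>0$. At the threshold with $\lambda=0$, every stable rule has $\eta(u)\to1/2$ in probability.

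**Remark 4.5 (Examples of stable rules).** Any rule that ignores $g$ is stable, including the random set.

Next let $F(g)\in\mathbb R^n$ be a polynomial of degree $1\le D=o(n)$ with $\mathbb E\|F\|^2=O(n)$. Its coefficients may depend arbitrarily on $(W,y,\omega)$. Suppose that $u_i=1\{F_i>0\}$ for all but $o(n)$ indices, and that
$$\lim_{x\downarrow0}\limsup_n \tfrac1n\mathbb E\,\#\{i:|F_i|\le x\}=0.$$
Hermite expansion gives $\mathbb E\|F(g)-F(g')\|^2\le2Ds_n\mathbb E\|F\|^2$, so the rule is stable with $s_n=(Dn)^{-1/2}$. Both sorting rules above have this form with $D=1$.

## 5 Proof sketch

Complete proofs are in the Appendix.

**Methods.** The bounds at the threshold use Gordon's comparison theorem. The construction borrows the sections and greedy encoding of sparse regression codes (Venkataramanan et al., 2014), and Frieze's (1990) use of concentration to strengthen a second-moment bound. Theorem 4.4 follows the overlap-gap strategy (Gamarnik and Sudan, 2014; for discrepancy, Gamarnik et al., 2022) and uses the reversible-chain argument of Huang and Sellke (2025).

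**Step 1: Linearisation.** At a fixed penalty, $r^\top Q_\lambda r$ is nearly the same for all sets. The objective is then nearly linear in $u$, and Gaussian order statistics give (1).

**Step 2: Reduction to a ball.** The admissible vectors $r$ have the same Gaussian width as a ball of radius $\sqrt nJ/2$. Gordon's theorem turns this into $z^*\le2\chi+\varepsilon$.

**Step 3: Covering.** Sorting approximates a prescribed point of this ball in the lowest singular directions, up to noise. The penalty $\theta J$ suppresses that noise. Without a penalty we cancel it in $O(\log\log n)$ further rounds, which use a vanishing share of the budget.

**Step 4: No paths.** A successful stable rule would produce a long path of successful sets with small Hamming steps. Such a path contains a binary tree of separated pieces. Level $l$ adds order $1/l$ to the variance of the normalised weights, which contradicts their boundedness.

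## 6 Discussion

The two sorting rules work differently. At a fixed penalty, the attacker picks examples that are confidently negative or already lean towards the trigger. Near the threshold the sign of $g$ is reversed. The attacker picks examples leaning away from the trigger, so that adding $v$ cancels their variation in that direction. Flynn et al. (2026) show that low-variance directions make strong triggers. Here selection creates such a direction for a trigger fixed in advance.

These attacks barely move the spectrum. By Weyl's inequality, each singular value of $X/\sqrt n$ changes by at most $\tau$, and $\tau\to0$ as $\theta\to0$ at fixed $\chi$.

For a sense of scale, take $c=\lambda=0.1$, $\rho=1$ and $\theta=0.01$. Formula (1) is then about $6.6$ times its random-set term.

## 7 Limitations

We inherit isotropic features and uninformative labels, and the attacker sees the training set. The constants are sharp only as $\theta\to0$, and the convergence we prove in Theorems 4.3 and 4.4 is slow. We do not determine the crossover between $\kappa\chi$ and $2\chi$. Theorem 4.4 is unconditional, but it does not cover all polynomial-time algorithms. We report no experiments.

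## 8 Conclusion

In the Flynn–Granziol model, choosing the poisoned set can raise efficacy from one half to nearly one. We have found the best possible gain at small poisoning rates, both for fixed ridge penalties and at the interpolation threshold. The variance peak at the threshold stops every stable attacker, yet it leaves a stronger attack available to exhaustive search.

## References

- T. Broderick, R. Giordano, R. Meager (2020). An automatic finite-sample robustness metric. arXiv:2011.14999.
- D. Flynn, D. Granziol (2025). A linear approach to data poisoning. arXiv:2505.15175.
- D. Flynn, H. Y. Goldhirsh, J. Keating, I. Seroussi (2026). When stronger triggers backfire. arXiv:2605.22481.
- A. Frieze (1990). On the independence number of random graphs. *Discrete Math.*
- D. Gamarnik, E. Kızıldağ, W. Perkins, C. Xu (2022). Algorithms and barriers in the symmetric binary perceptron model. *FOCS*.
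- D. Gamarnik, M. Sudan (2014). Limits of local algorithms over sparse random graphs. *ITCS*.
- Y. Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- B. Hochwald, C. Peel, A. Swindlehurst (2005). A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part II. *IEEE Trans. Commun.*
- Y. Hu, P. Hu, H. Zhao, J. Ma (2024). Most influential subset selection. *NeurIPS*.
- B. Huang, M. Sellke (2025). Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
- R. Jha, J. Hayase, S. Oh (2023). Label poisoning is all you need. *NeurIPS*.
- P. W. Koh, P. Liang (2017). Understanding black-box predictions via influence functions. *ICML*.
- A. Muhamed, M. Diab, V. Smith, A. Ilyas, M. Jagielski (2026). Pick your poison. arXiv:2609.15029.
- E. Nelson (1973). The free Markoff field. *J. Funct. Anal.*
- M. Rudelson, R. Vershynin (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*
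- I. Seddik, M. E. A. Seddik (2026). Why backdooring neural networks is so easy? arXiv:2609.36117.
- R. Venkataramanan, T. Sarkar, S. Tatikonda (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory*.
- P. Xia, Z. Li, W. Zhang, B. Li (2022). Data-efficient backdoor attacks. *IJCAI*.
- B. Zaidel, R. Müller, A. Moustakas, R. de Miguel (2012). Vector precoding for Gaussian MIMO broadcast channels: impact of replica symmetry breaking. *IEEE Trans. Inf. Theory*.

## A Appendix

### A.1 Proof of Results

The symbols $o(\cdot)$ and $O_P(\cdot)$ refer to $n\to\infty$, in probability, and in Euclidean norm for vectors. The symbol $o_\theta(1)$ denotes a quantity bounded by a deterministic function that vanishes as $\theta\to0$. The letter $\gamma$ denotes a standard Gaussian vector, and $\|x\|_M^2=x^\top Mx$. Whp $|N|\ge k$, so admissible sets exist.

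We use three standard facts.

**(F1) Marčenko–Pastur.** We have $\frac1n\operatorname{tr}Q_\lambda\to q_1$ and $\frac1n\operatorname{tr}Q_\lambda^2\to q_2=-dq_1/d\lambda$, where $1=\lambda q_1+cq_1/(1+q_1)$ and $\kappa=q_1/(1+q_1)$. Put $\sigma_0^2=q_1-\lambda q_2$. Differentiating gives
$$q_2=q_1^2(1+\sigma_0^2),\qquad \sigma_0^2=c\kappa^2(1+\sigma_0^2).\tag2$$
For $c=1$ and penalty $\nu$, the number $H=2q_1+1$ takes every value in $(1,\infty)$ as $\nu$ varies, and
$$\nu^2q_2=1/H,\qquad q_1-\nu q_2=q_1^2/H<H/4,\qquad \nu q_1<2/H.\tag3$$

**(F2) Concentration on the sphere.** Suppose $0\preceq M\preceq\mathbf I$ has an orthogonally invariant law and $e$ is a fixed unit vector. Then $\mathbb P(|e^\top Me-\frac1n\operatorname{tr}M|>x)\le2e^{-c_0nx^2}$ for an absolute $c_0>0$.

**(F3) Order statistics.** Suppose the law of $\psi$ given $y$ is invariant under rotations fixing $y$. If its component orthogonal to $y$ has norm $(s+o(1))\sqrt n$, that component can be written $s\gamma+o(\sqrt n)$ with $\gamma$ independent of $y$. The same holds with $(y,g)$ in place of $y$. For such $\gamma$, the law of large numbers gives $\max_u r^\top\gamma=nJ/2+o(n)$, also in $L^1$.

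Write $\hat\beta=(a,b)$ and $f=g+\rho r$, so that $\mu=\rho a$. The estimator minimises
$$\mathcal L(\beta)=\|\beta\|^2+\|\tilde X^\top\beta-\tilde w\|^2/(n\lambda).$$
For $\lambda=0$, read the last term as $0$ on interpolators and $\infty$ elsewhere. For $\lambda>0$ and fixed $a$, the minimum over $b$ is $a^2+\frac1n\|\tilde w-af\|^2_{Q_\lambda}$. Hence
$$a=\frac{f^\top Q_\lambda\tilde w}{n+f^\top Q_\lambda f},\qquad b=\tfrac1nWQ_\lambda(\tilde w-af).\tag4$$

The following two lemmas are proved in A.5 and A.6. Write $\operatorname{wd}(\mathcal T)=\mathbb E\sup_{e\in\mathcal T}\gamma^\top e$ for the Gaussian width.

**Lemma A.1 (Cost of interpolation).** Fix $R,\varepsilon>0$. Let $G$ be a $d\times n$ standard Gaussian matrix with $d/n\to1$. Let $\mathcal T$ be a compact subset of the ball of radius $R\sqrt n$, independent of $G$. With probability $1-e^{-\Omega(n)}$, every $b$ with $\|b\|\le R$ and $G^\top b\in\mathcal T$ satisfies
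$$\|G^\top b\|^2\le2\|b\|\operatorname{wd}(\mathcal T)+\varepsilon n.$$

For $\xi\in\mathbb R^d$ with $d\le n$, define
$$|\xi|_*^2=\log n\sum_{j\le\log n}\xi_j^2+\sum_{j>\log n}\xi_j^2/j^2.$$

**Lemma A.2 (Covering).** Fix $\varepsilon\in(0,1)$. For small $\theta$ and large $n$, there are $k$ disjoint sets of indices, called *sections*, of total size at most $n/3$, with the following property. Let $\bar u$ equal $1/B$ on each section of size $B$, and $0$ elsewhere. Let $G$ be a $d\times n$ standard Gaussian matrix, and let $\Xi\in\mathbb R^d$ be independent of $G$ with $\|\Xi\|\le(1-\varepsilon)nJ/2$. Then whp some $u$ that selects one index from each section satisfies
$$|\Xi-G(u-\bar u)|_*\le\varepsilon.$$

### A.2 Proof of Theorem 4.1

Write $Q=Q_\lambda$ and $\epsilon=\sqrt{\theta\log(1/\theta)}$. Constants depend only on $(c,\lambda)$. Every estimate below holds whp for all $u$ simultaneously.

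There are at most $(en/k)^k$ sets, so (F2) and a union bound give $r^\top Qr=kq_1(1+O(\epsilon))$. Applying (F3) to $\pm Qg$ gives $|r^\top Qg|=O(nJ)$. Since $\rho J=O(\epsilon\tau)$,
$$n+f^\top Qf=n(1+q_1+q_1\tau^2)(1+O(\epsilon)).$$

Let $\psi=2Qg+\rho(Q-q_1\mathbf I)y$. Using $g^\top Qy=o(n)$ and $r^\top y=-k+o(n)$, we get
$$f^\top Q\tilde w=\rho q_1k(1+O(\epsilon))+r^\top\psi.$$
The vector $\psi$ satisfies (F3), with $\psi^\top y=o(n)$ and
$$s^2=4q_2+\rho^2(q_2-q_1^2)=q_1^2\big(4(1+\sigma_0^2)+\rho^2\sigma_0^2\big).$$
Thus $\max_u(\pm r^\top\psi)=nsJ/2+o(n)$.

By (4), $|a|=O\big(J(1+\rho)/(1+\tau^2)\big)=O(\epsilon/(1+\tau))$. Since $\|f\|=O((1+\tau)\sqrt n)$, it follows that $\|\tilde w-af-y\|=O(\epsilon\sqrt n)$. Also $\|\frac1nWQ\|=O(n^{-1/2})$ and
$$\|\tfrac1nWQy\|^2=\tfrac1ny^\top(Q-\lambda Q^2)y\to\sigma_0^2.$$
Therefore $\|\hat\beta\|=\sigma_0(1+O(\epsilon))$ for every $u$. Maximising $r^\top\psi$ gives
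$$z^*=(1+O(\epsilon))\,\frac{q_1\tau^2+\rho sJ/2}{\sigma_0(1+q_1+q_1\tau^2)},$$
and the fraction equals $Z$ by (2). Since $y$ is constant on $N$, sorting by $Q(2g+\rho y)$ maximises $r^\top\psi$. ∎

### A.3 Proof of Theorem 4.3

Throughout, $\rho\asymp J^{-1/2}$ and $\theta/J=o_\theta(1)$.

**Upper bound.** The residual $e=\tilde w-\tilde X^\top\hat\beta$ vanishes if $\lambda=0$. Otherwise, compare with the best vector having $a=0$, and use $\lambda q_1\le\sqrt\lambda$. Whp, for all $u$,
$$\|e\|^2\le\lambda\tilde w^\top Q_\lambda\tilde w\le2\lambda y^\top Q_\lambda y+8k\le n\Delta^2,\qquad\Delta^2:=7\sqrt{\theta J}.$$
Note that $\rho\Delta=o_\theta(1)$.

We have $W^\top b=y-ag-(\rho a-2)r-e$. So $b^\circ=b/\sqrt{1+a^2}$ satisfies $W^\top b^\circ\in\mathcal T$, where
$$\mathcal T=\{x_1y+x_2g+x_3r+e':\ x_1^2+x_2^2=1,\ |x_3|\le\rho+2,\ \|e'\|\le\Delta\sqrt n,\ u\text{ admissible}\}.$$
This set is independent of $W$. By (F3), its width is at most $n((\rho+2)J/2+\Delta+o(1))$. Its elements have norm at least $(1-o_\theta(1))\sqrt n$, because $\rho\sqrt\theta=o_\theta(1)$.

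Now $z(u)\le\rho/\|b^\circ\|$, so we may assume $\|b^\circ\|\le\rho/\chi$. Lemma A.1 then gives
$$z(u)\le(1+o_\theta(1))\,\rho\,\big((\rho+2)J+2\Delta\big)=2\chi+o_\theta(1).$$

**A sufficient condition for the lower bounds.** Fix a large $A$ and a small $\delta>0$. Put
$$t=\rho A-2,\qquad \xi_0=\frac{y-Ag}{t},\qquad \alpha^2=\frac{1+A^2}{t^2},\qquad y_*=\rho y-2g.$$
Then
$$\tilde w-Af=t(\xi_0-r),\qquad y_*=\rho\tilde w-2f,\qquad \frac{\|\xi_0\|^2}n\to\alpha^2,\qquad \frac{\alpha^2}J=\frac{1+A^{-2}}{2\chi}+o_\theta(1).$$
We claim it suffices to find, whp, a set $u$ and a vector $\beta'=(a',b')$ with
$$a'=A+o(1),\qquad \sqrt{\mathcal L(\beta')}\le R:=A+t(\alpha^2/J+\delta).\tag5$$

Indeed, both $\hat\beta$ and $\beta'$ then have norm at most $R$. Their residuals $e,e'$ have norm at most $R\sqrt{n\lambda}$. Let $\hat t=\rho a-2$ and $t'=\rho a'-2$. Eliminating $r$ from the two residual equations gives
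$$W^\top(t'b-\hat tb')=(t'-\hat t)\,y_*/\rho-t'e+\hat te'.$$
Divide by $|t'|+|\hat t|$, and put $x=(t'-\hat t)/(|t'|+|\hat t|)$. The right side now lies within $R\sqrt{n\lambda}$ of the segment $[-1,1]\,y_*/\rho$, and $\|y_*/\rho\|\ge\sqrt n$ whp. Lemma A.1 gives
$$(|x|-R\sqrt\lambda)_+^2\le2R^2\sqrt\lambda+o(1).$$
Here $R^2\sqrt\lambda=O(\sqrt{\theta/J})$. So $x=o_\theta(1)$ and $\mu=\rho A(1+o_\theta(1))$. Consequently
$$z(u)\ge\mu/R\ge\Big(\frac{1+A^{-2}}{2\chi}+\delta\Big)^{-1}-o_\theta(1),$$
which proves the claim.

**Part 2.** Choose $\nu$ so that $H=(2\alpha/J)^2$ in (3), and sort by $\psi=\nu Q_\nu\xi_0$. To obtain (5) with $a'=A$, we need
$$n^{-1/2}\|\xi_0-r\|_{Q_\lambda}\le\alpha^2/J+\delta.$$
Let $\Pi$ be the projection onto the span of $y,g,\psi$. We bound the three terms of
$$\xi_0-r=(\xi_0-\psi)+(\psi-\Pi r)-(r-\Pi r).$$

First, $\xi_0-\psi=(K/n)Q_\nu\xi_0$ and $(K/n)Q_\lambda\preceq\mathbf I$. By (3), whp
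$$\tfrac1n\|\xi_0-\psi\|_{Q_\lambda}^2\le\tfrac1n\xi_0^\top(Q_\nu-\nu Q_\nu^2)\xi_0\le\alpha^2H/4=(\alpha^2/J)^2.$$

Second, (F2), (F3) and (3) give $\|\psi\|^2/n\to J^2/4$ and $\psi=\nu q_1(\nu)\xi_0+s\gamma+o(\sqrt n)$, with $\gamma$ independent of $(y,g)$. Rotate the pair $(g,\gamma)$ into independent standard Gaussian vectors $(\gamma_1,\gamma_2)$ so that
$$\psi=c_1y+s_1\gamma_1+o(\sqrt n),\qquad c_1=O(J^{3/2}),\qquad s_1=J/2+O(J^2).$$
Sorting by $\psi$ and sorting by $\gamma_1$ give sets that differ in $o(n)$ indices. The law of large numbers therefore gives $\Pi r=-\frac\theta2y+\frac J2\gamma_1+o(\sqrt n)$. Hence $\|\psi-\Pi r\|=O(\theta\sqrt n)$, and
$$\tfrac1n\|\psi-\Pi r\|_{Q_\lambda}^2=O(\theta^2/\lambda)=O(\theta/J).$$

Third, condition on $(y,g,\psi)$, which determines $r$. The law of $K$ remains invariant under rotations fixing these three vectors. Applying (F2) on their orthogonal complement gives, whp,
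$$\tfrac1n\|r-\Pi r\|_{Q_\lambda}^2\le\theta q_1(\lambda)\le\theta/\sqrt\lambda=\sqrt{\theta/J}.$$
The last two bounds are $o_\theta(1)$, which proves Part 2.

**Lower bound in Part 1.** We construct an exact interpolator satisfying (5), which serves for every $\lambda$. Giving surplus features zero weight, we may carry out the construction with $p=n$. Fix a small $\varepsilon_1>0$, to be chosen before $\theta$.

*Small eigenvalues.* Let $0=\ell_1<\ell_2<\dots<\ell_n$ be the eigenvalues of $K$, with eigenvectors $\phi_j$. For an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, Rudelson and Vershynin (2009) prove
$$\mathbb P\big(s_{\min}\le x(\sqrt{n_1}-\sqrt{n_2-1})\big)\le(Cx)^{n_1-n_2+1}+e^{-c_0n_1}.$$
Apply this to $n-j+1$ columns of $W$, for $j\ge2$. By interlacing,
$$\mathbb P(n\ell_j\le x^2j^2/16)\le(Cx)^{j-1}+e^{-\Omega(n)}.$$
Summing over $j$ shows that the pseudoinverse has $\operatorname{tr}K^+=O_P(n)$. It also shows that whp $n\ell_2\ge1/\log n$, and $n\ell_j\ge j^2/C_1$ for all $j>\log n$, with $C_1\ge1$ absolute. With $d=\lfloor\varepsilon_1^2n/4\rfloor$, we therefore have
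$$|\xi|_K^2:=\sum_{j\le d}\frac{\xi_j^2}{n\ell_{\max(j,2)}}\le C_1|\xi|_*^2.$$

*Gaussian coordinates.* The eigenvectors are Haar distributed and independent of the eigenvalues. Realise $\phi_1,\dots,\phi_d$ by Gram–Schmidt from the rows of a $d\times n$ standard Gaussian matrix $G$. Whp $s_{\min}(G)\ge(1-\varepsilon_1)\sqrt n$. Then for every $x\in\mathbb R^n$ and $j\le d$,
$$\sum_{i\le j}(\phi_i^\top x)^2\le\frac1{(1-\varepsilon_1)^2n}\sum_{i\le j}(Gx)_i^2.\tag6$$
The weights $1/\ell_{\max(j,2)}$ are non-increasing. Summation by parts, with the indices $j>d$ bounded through $\ell_d$, gives
$$\|x\|_{K^+}\le\frac{|Gx|_K}{1-\varepsilon_1}+C(\varepsilon_1)\frac{\|x\|}{\sqrt n}.\tag7$$

*The target.* Order $N$ by the values $g_i$. Place the sections of Lemma A.2, with parameter $\varepsilon_1$, as consecutive blocks in this order. Condition on $(y,g)$ and put $\xi=\xi_0+\frac kn\mathbf 1-\bar u$, so that
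$$x:=\xi_0-r=\xi-(u-\bar u).$$
Since $\|\xi-\xi_0\|\le\sqrt k$, we have $\|\xi\|=\alpha\sqrt n(1+o_\theta(1))$ whp.

Choose $\nu$ with $\sqrt H=\frac{1+2\varepsilon_1}{1-\varepsilon_1}\cdot\frac{2\alpha}J$, and split
$$G\xi=\Xi+\Xi',\qquad \Xi_j=\frac{\nu}{\nu+\ell_j/n}(G\xi)_j.$$
The entries of $G\xi$ are independent $\mathcal N(0,\|\xi\|^2)$ variables, independent of the eigenvalues. So $\|\Xi\|^2\le n\|\xi\|^2(\nu^2q_2+o(1))$ and $|\Xi'|_K^2\le\frac1n\|\xi\|^2(q_1-\nu q_2+o(1))$. By (3), whp
$$\|\Xi\|\le(1-\varepsilon_1)nJ/2,\qquad|\Xi'|_K\le(1+O(\varepsilon_1))\alpha^2/J,\qquad\Xi'_1=0.$$

*Decoupling.* Let $\hat\xi=\xi/\|\xi\|$, and put $G'=G+(\gamma-G\hat\xi)\hat\xi^\top$ with a fresh $\gamma$. Then $G'$ is standard Gaussian and independent of $\Xi$. Lemma A.2 gives $u$ with $|\Xi-G'(u-\bar u)|_*\le\varepsilon_1$. For this $u$,
$$Gx=\Xi'+\big(\Xi-G'(u-\bar u)\big)+(\gamma-G\hat\xi)\,\hat\xi^\top(u-\bar u).$$

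On each section, $u-\bar u$ sums to zero and $\xi$ equals $-(A/t)g$ plus a constant. The sections are consecutive in the order of $g$, so $|\xi^\top(u-\bar u)|\le2(A/t)\|g\|_\infty=O_P(\sqrt{\log n})$. Also $|\gamma-G\hat\xi|_*=O_P(\log n)$. The last term is therefore negligible, and $|Gx-\Xi'|_*\le2\varepsilon_1$ whp.

Since $\|x\|/\sqrt n=o_\theta(1)$, taking $\varepsilon_1$ and then $\theta$ small in (7) and (6) yields
$$\|x\|_{K^+}\le\alpha^2/J+\delta/2,\qquad|\phi_1^\top x|=O\big((n\log n)^{-1/2}\big).$$

*The null direction.* The vector $y_*$ is independent of $W$. Hence $1/|\phi_1^\top y_*|=O_P(1)$ and $\|y_*\|_{K^+}=O_P(\sqrt n)$. Put $\zeta=t\,\phi_1^\top x/\phi_1^\top y_*=o(n^{-1/2})$. The vector
$$tx-\zeta y_*=(1-\zeta\rho)\tilde w-(A-2\zeta)f$$
is orthogonal to $\phi_1$. It therefore equals $W^\top b''$ for some $b''$ with $\|b''\|\le t\|x\|_{K^+}+o(1)$. So $\beta'=(A-2\zeta,b'')/(1-\zeta\rho)$ interpolates and satisfies (5). ∎

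### A.4 Proof of Theorem 4.4

Fix $z_0>0$. We show that $\mathbb P(|z(u)|\ge z_0)\to0$.

**Normalisation.** With $t=\mu-2$, interpolation reads $X^\top\hat\beta=y-tr$. We claim that there is a constant $R$ such that, whp, every $u$ with $|z(u)|\ge z_0$ satisfies
$$\|\hat\beta/t\|\le R,\qquad1/|t|\le R,\qquad|a/t|\ge1/R.\tag8$$

Suppose $|t|\le t_0:=\min(1/2,z_0/48)$. Then $\|\hat\beta\|\le3/z_0$, and $X^\top\hat\beta$ lies within $t_0\sqrt n$ of $y$. Lemma A.1 would give $1/4\le6t_0/z_0+1/16$, which is false. So $|t|>t_0$. Together with $\|\hat\beta\|\le(|t|+2)/z_0$, this gives the first two bounds.

Next, $\|\tilde w\|^2/n\to1-\theta^2$ and $\|\tilde X\|\le(3+\rho)\sqrt n$. So $\|\hat\beta\|$, and hence $|\mu|$, is bounded below. The third bound follows from $|a/t|\ge|\mu|/(\rho(|\mu|+2))$.

Call an input *good* if the rule's output satisfies (8). It remains to show that $\mathbb P(\text{good})\to0$.

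**A chain of inputs.** Keep $(W,y,\omega)$ fixed along the chain. Put $s=s_n$ and $T=2\lceil1/s\rceil=o(n)$, and define
$$g_0=\gamma_0,\qquad g_{j+1}=(1-s)g_j+\sqrt{1-(1-s)^2}\,\gamma_{j+1}\quad(j<T),$$
with independent $\gamma_j$. Let $u_j$ be the output on $g_j$. The statements in the next two paragraphs hold outside an event of probability $e^{-\Omega(n)}$.

**The endpoints are far apart.** The correlation of $g_0$ and $g_T$ is at most $e^{-2}$. So the Gram matrix of $(y,g_0,g_T)/\sqrt n$ has eigenvalues in $[1/4,4]$. Suppose both endpoints are good. Subtracting their interpolation equations, each divided by its own $t$, gives
$$W^\top b=x_1y+x_2g_0+x_3g_T-(u_0-u_T),\qquad\|b\|\le2R,\quad|x_i|\le2R,\quad|x_2|\ge1/R.$$
If $\|u_0-u_T\|_1\le\delta_0n$, the right side lies in a set that is independent of $W$ and has width at most $\sqrt{\delta_0}\,n+o(n)$. Lemma A.1 then gives
$$\big(1/(2R)-\sqrt{\delta_0}\big)_+^2\le4R\sqrt{\delta_0}+\delta_0.$$
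Fix $\delta_0\le1/36$ small enough that this fails. Good endpoints are then more than $\delta_0n$ apart.

**There is no path between them.** Put $\delta_l=16^{-l}\delta_0$. Since the harmonic series diverges, we can fix $L$ with
$$\sum_{l<L}\frac1{25600\log(1/\delta_l)}>R^2.\tag9$$
Suppose that all inputs are good and that $\|u_{j+1}-u_j\|_1\le\delta_Ln$ for all $j$.

Stack $W$ and $\gamma_0,\dots,\gamma_T$ into a Gaussian matrix $G$ with $n+o(n)$ rows. Each $g_j$ is a combination of the $\gamma_i$ whose coefficient vector has unit norm. So (8) gives vectors $b_j$ with
$$G^\top b_j=y/t_j-r_j,\qquad\|b_j\|\le R.$$

A *segment of level $l$* is obtained by starting at an index, its *root*, and walking along the path until the Hamming distance from the root first reaches $\delta_ln$. All its points lie within $2\delta_ln$ of the root. The path contains a segment of level $0$. Each segment of level $l<L$ contains two segments of level $l+1$, rooted at its two ends. This builds a binary tree of depth $L$. For each node, average $u_j$ and $b_j$ over the roots of the leaves below it.

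Consider a node of level $l<L$. Let $x$ and $-b$ be the differences of these two averages between its children. Then $G^\top b=x+x_1y$, with $\|b\|,|x_1|\le2R$. The vector $x\in[-1,1]^n$ is within $\ell_1$-distance $4\delta_{l+1}n=\delta_ln/4$ of the difference between the segment's two ends. That difference lies in $\{0,\pm1\}^n$, so
$$\|x\|_1\le3\delta_ln,\qquad\|x\|^2\ge\delta_ln/2,\qquad\|x+x_1y\|^2\ge\|x\|^2-\|x\|_1^2/n\ge\delta_ln/4.$$

For such $x$ we have $\gamma^\top x\le3\delta_lnq+\sum_i(|\gamma_i|-q)_+$, where we take $q=\sqrt{2\log(1/\delta_l)}$. So the possible vectors $x+x_1y$ lie in a set of width at most $5n\delta_l\sqrt{\log(1/\delta_l)}+o(n)$. Applying Lemma A.1 once per level, with $\varepsilon=\delta_L/16$, gives
$$\|b\|^2\ge\frac1{6400\log(1/\delta_l)}.$$

By the parallelogram law, the mean squared norm of the averaged $b_j$ increases from level $l$ to level $l+1$ by the mean of $\|b\|^2/4$. It never exceeds $R^2$, which contradicts (9).

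**Conclusion.** Call a step *fine* if both its inputs are good and their outputs are within distance $\delta_Ln$. We have shown that $\mathbb P(\text{all }T\text{ steps are fine})\le e^{-\Omega(n)}$.

Given $(W,y,\omega)$, the operator $(\mathsf AF)(g)=\mathbb E[1_{\text{fine}}F(g')\mid g]$ is self-adjoint on Gaussian $L^2$, by reversibility. Since $T$ is even, the spectral theorem and Jensen's inequality give $\langle1,\mathsf A^T1\rangle\ge\langle1,\mathsf A1\rangle^T$. Averaging over $(W,y,\omega)$ and using Jensen again,
$$\mathbb P(\text{fine})\le e^{-\Omega(n/T)}\to0.$$
Hermite expansion gives $\mathbb P(\text{both inputs of a step are good})\ge\mathbb P(\text{good})^2$. By stability,
$$\mathbb P(\text{good})^2\le\mathbb P(\text{fine})+\mathbb P(\|u_1-u_0\|_1>\delta_Ln)\to0.\qquad∎$$

### A.5 Proof of Lemma A.1

Gordon's (1985) theorem states the following. Let $U_{ij},V_{ij}$ be centred Gaussian arrays with equal variances. Suppose $\mathbb EU_{ij}U_{i'j'}-\mathbb EV_{ij}V_{i'j'}$ is nonpositive for $i=i'$ and nonnegative for $i\ne i'$. Then, for any constants $c_{ij}$, the variable $\min_i\max_j(U_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(V_{ij}-c_{ij})$. The statement extends to continuous processes on compact index sets.

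Let $i=(b,e)$ range over
$$\mathcal C=\{(b,e):\|b\|\le R,\ e\in\mathcal T,\ \|e\|^2\ge2\|b\|\operatorname{wd}(\mathcal T)+\varepsilon n\},$$
and let $j=\phi$ range over unit vectors. With independent standard Gaussians $\gamma_0\in\mathbb R$, $\gamma\in\mathbb R^n$ and $\gamma'\in\mathbb R^d$, take
$$U=\phi^\top G^\top b+\gamma_0\|b\|,\qquad V=\|b\|\gamma^\top\phi+\gamma'^\top b,\qquad c_{ij}=\phi^\top e.$$
The covariance difference is $(\|b\|\|b'\|-b^\top b')(1-\phi^\top\phi')$, so the theorem applies. Restricting to $\gamma_0\le0$ gives
$$\mathbb P(\exists(b,e)\in\mathcal C:G^\top b=e)\le2\,\mathbb P\big(\exists(b,e)\in\mathcal C:\big\|\|b\|\gamma-e\big\|\le\|b\|\|\gamma'\|\big).$$
After squaring, the event on the right implies
$$2R\Big(\sup_{e\in\mathcal T}\gamma^\top e-\operatorname{wd}(\mathcal T)\Big)_++R^2\big(\|\gamma'\|^2-\|\gamma\|^2\big)_+\ge\varepsilon n.$$
This has probability $e^{-\Omega(n)}$, by Gaussian concentration and $d/n\to1$. ∎

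### A.6 Proof of Lemma A.2

**One pool.** A *pool* consists of $h$ sections of a common size $B\ge2$. Its *codewords* are the $B^h$ vectors $G(u-\bar u)$, with $u$ and $\bar u$ restricted to the pool. Suppose $h\ge n^{0.1}$ and $\|\Xi\|\le\frac14h\sqrt{\log B}$, and put $\mathcal E=\{\xi:|\xi|_*\le10/\sqrt{\log B}\}$. We claim that for large $n$:

- **(a)** With probability at least $e^{-2h/\sqrt B}$, some codeword lies in $\Xi+\mathcal E$.
- **(b)** With probability at least $1-1/n$, some codeword is within Euclidean distance $2hB^{-1/4}+\sqrt{2h\log n}$ of $\Xi+\mathcal E$.

Each codeword is distributed as $\sqrt{h(1-1/B)}\,\gamma$. Let $M=\lceil h\log B/25\rceil$, and consider the event
$$|\gamma_j|\le\tfrac1n\ \ (j\le\log n),\qquad|\gamma_j|\le\tfrac jM\ \ (\log n<j\le M),\qquad\sum_{j>M}\frac{\gamma_j^2}{j^2}\le\frac2M.$$
It implies $|\gamma|_*^2\le4/M$, so the codeword lies in $\mathcal E$. We have $\mathbb P(|\gamma_1|\le x)\ge x/e$ for $x\le1$, and Markov's inequality handles the last condition. The event therefore has probability at least
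$$\tfrac12(en)^{-\log n}\,M!/(eM)^M\ge e^{-3M}.$$
Since $\mathcal E$ is symmetric, shifting it by $\Xi$ multiplies its probability by at least $e^{-\|\Xi\|^2/h}$. So a given codeword lies in $\Xi+\mathcal E$ with probability $P\ge B^{-h/4}$.

Two codewords that agree in $s$ sections have correlation $\omega=(s-h/B)/(h-h/B)$, and $|\omega|\le s/h+2/B$. Gaussian hypercontractivity (Nelson, 1973) says that two $\omega$-correlated Gaussian vectors both lie in a set of measure $P$ with probability at most $P^{2/(1+|\omega|)}$. Here
$$P^{2/(1+|\omega|)}\le P^{2-2|\omega|}\le P^2B^{s/2+h/B}.$$
For a uniform pair of codewords, $s$ is $\operatorname{Binomial}(h,1/B)$. So the number $Y$ of codewords in $\Xi+\mathcal E$ satisfies
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le B^{h/B}(1+B^{-1/2})^h\le e^{2h/\sqrt B}.$$
This proves (a).

The distance from the set of codewords to $\Xi+\mathcal E$ is a $\sqrt h$-Lipschitz function of $G$. It therefore deviates from its mean by $x$, in a given direction, with probability at most $e^{-x^2/(2h)}$. By (a), its mean is at most $2hB^{-1/4}$, and (b) follows.

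**The pools.** Put $L=\log(1/\theta)$, and define
$$\pi_1=\theta L^{-1/4},\qquad\pi_{i+1}=\pi_i^{9/8},\qquad h_i=\lceil n\pi_i\rceil,\qquad B_i=\lceil\pi_i^{-3/4}\rceil.$$
Stop at the first index $S$ with $\pi_S<n^{-0.74}$. Then $S=O(\log\log n)$ and $h_S\ge n^{0.16}$. For small $\theta$ and large $n$,
$$2h_iB_i^{-1/4}+\sqrt{2h_i\log n}\le n\pi_i^{9/8}\le\tfrac14h_{i+1}\sqrt{\log B_{i+1}}\qquad(i<S),\tag{10}$$
$$h_S/\sqrt{B_S}\le2n\pi_S^{11/8}\to0.\tag{11}$$
For the first inequality in (10), the two terms divided by $n\pi_i^{9/8}$ are at most $4\pi_1^{1/16}$ and $2n^{-0.03}\sqrt{\log n}$.

Also $\sum_{i\ge1}h_i=o_\theta(1)k$ and $\sum_{i\ge1}h_iB_i=o_\theta(1)n$. Add a pool $0$ with $h_0=k-\sum_{i\ge1}h_i$ sections of size $B_0=\lfloor1/(2\theta)\rfloor$. There are now $k$ sections, of total size at most $n/3$.

**The first round.** Let $M_0\sim\sqrt{2L}$ be the expected maximum of $B_0$ independent standard normals. Since $h_0M_0=(1+o_\theta(1))nJ/2$, we have $\|\Xi\|\le h_0M_0$. In $\lfloor\|\Xi\|/M_0\rfloor$ sections of pool $0$, pick the column of $G$ with the largest component along $\Xi$. In the other sections, pick the first column.

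The resulting codeword has component $\|\Xi\|+O_P(\sqrt n)$ along $\Xi$. Its orthogonal components are Gaussian and independent of the choices. So the remaining target is $\sqrt{k'}\,\gamma+O_P(\sqrt n)$, with $k'=h_0(1-1/B_0)\le k$.

Whp, the coordinates of $\sqrt{k'}\,\gamma$ beyond index $kL^{1/4}$ have $|\cdot|_*$-norm at most $2L^{-1/8}$. We set them aside as error. The rest of the target has Euclidean norm at most $2kL^{1/8}\le\frac14h_1\sqrt{\log B_1}$.

**The later rounds.** Different pools use independent columns of $G$. Apply (b) to pools $1,\dots,S-1$ in turn. Each round sets aside an error of $|\cdot|_*$-norm at most $10/\sqrt{\log B_i}$, and by (10) it leaves an admissible target for the next pool. Apply (a) to pool $S$, which leaves no further target.

By (11), the total failure probability is $o(1)$. Since $\log B_i\ge\frac34(9/8)^{i-1}L$, the total error is at most
$$2L^{-1/8}+\sum_{i\ge1}\frac{10}{\sqrt{\log B_i}}=O(L^{-1/8}).$$
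This is below $\varepsilon$ for small $\theta$. ∎
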